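\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\Box$\bigskip\par}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cO}{{\cal O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Brownian structure of optimal irreversible investment\\
in a capacity expansion problem with fractional shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\footnotesize{\bf Abstract.}
This paper describes the paths of the optimal control in a finite horizon capacity expansion problem with irreversible investment and scrap value, when wages, interest rate and random depreciation are smooth functions of finitely many fractional Gaussian factors. The smallest Hurst index $H$ may be any number in $(0,1)$, so the factors need not be Markov processes or semimartingales. We assume a positive user cost, a resale loss at the horizon, an Inada condition, growth bounds, and strict monotonicity of marginal profit in the roughest factor, which has a source of noise of its own. We prove that after time zero the optimal investment is continuous and that its measure, unless it vanishes, has Hausdorff dimension $1/2$, whatever the value of $H$. Near almost every investment time, capacity grows like the running maximum of a Brownian motion. The reason is that, on an open set of times of full measure which carries all investment after time zero, the increments of the base capacity are to first order nondegenerate linear functions of the increments of the driving Brownian motion. Thus optimization smooths shocks with $H<1/2$ and roughens shocks with $H>1/2$. An example shows that the conclusion fails for every $H>1$.
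}

\section{Introduction}
This paper determines how a firm invests when the shocks it faces have memory and do not scale like a Brownian motion.

In irreversible investment problems the optimal capacity is the running maximum of a process $l(t)$, the {\em base capacity}. This holds in great generality. It follows from the link with optimal stopping (cf.\ \cite{BK}) or from the Representation Theorem of Bank and El Karoui \cite{BElK} (cf.\ \cite{RS}, \cite{ChF}). Chiarolla \cite{Ch} proves it for a model with scrap value in which the coefficients, the wage $w(t)$ and the interest rate $r(t)$ are general adapted processes. The representation says little about the paths of $l$, hence about when and how fast the firm invests. In \cite{Ch} even continuity of the optimal investment is obtained only for deterministic coefficients, wage and interest rate, and under further conditions.

Much more is known for diffusion factors. Then $l$ is a function of time and of a finite dimensional state, and its regularity is a free boundary question; see \cite{SS}, \cite{DFF}, \cite{DS} and, for reversible investment with several geometric Brownian factors, the recent \cite{JKPR}. In infinite dimension, Bolli and Ferrari \cite{BF} prove continuous differentiability of optimal stopping values from smoothing properties of the transition semigroup. For fractional Brownian motion, optimal stopping is treated by signature methods in \cite{BHRS}, and singular tracking under proportional costs is studied in \cite{Au}. We know of no description of the local behaviour of the base capacity, or of the optimal irreversible investment, under fractional shocks.

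We take the model of \cite{Ch} and let its random data be functions of fractional Gaussian factors, with smallest Hurst index $H$. A natural guess comes from the {\em myopic capacity} $j(t)$, at which marginal profit equals the user cost of capital. In the simplest one-factor case $j$ is an increasing function of a fractional Brownian motion. A firm tracking $j$ would invest at the record times of that process, and these form a set of Hausdorff dimension $H$ (cf.\ \cite{BCSW}). The optimal firm behaves differently. Under the smoothness, growth and sign conditions of Section~\ref{model}, and for every $H\in(0,1)$, Theorem~\ref{main} shows that
\begin{equation}\label{intro}
l(t+v)-l(t)=\sigma(t)\cdot\big(W(t+v)-W(t)\big)+O(v^{1/2+\chi}),\qquad \sigma(t)\neq0,
\end{equation}
locally uniformly on the open set $\cO=\{l<j\}$. Here $W$ is the driving Brownian motion, $\chi>0$, and $\sigma$ is H\"older continuous. In the language of \cite{Gu}, $l$ is controlled by $W$ on $\cO$. Moreover $\cO$ has full Lebesgue measure and carries all the investment made after time zero. It follows that this investment, when there is any, is continuous, singular and of dimension exactly $1/2$. No factor needs to have a Brownian component. The Brownian scaling is produced by the optimization.

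The proof has three ingredients. First, we use the curve of forecasts of the factors as the state, as in \cite{VZ}. Over a short time $\rho$ this curve moves by $\rho^H$ at its near end. The value of waiting, however, sees only an integral of the curve. We show that near the boundary it depends on the recent noise only through the increment of $W$, up to an error much smaller than $\rho$. At every small scale it therefore almost solves the classical obstacle problem in $\R^n$, to which Caffarelli's theorem \cite{Ca} applies. Second, a Hopf type barrier and a Campanato type iteration turn this information about values into (\ref{intro}). Third, all this degenerates at times when $l=j$, and a set of Lebesgue measure zero could well carry a singular control. We rule this out by a density argument on the axis of capacity levels.

Section~\ref{model} contains the model and the main theorem. Section~\ref{state} writes the base capacity as a function of the forecast curve. The reduction to the obstacle problem is made in Section~\ref{flat}, and the expansion is derived in Section~\ref{expansion}. Section~\ref{contact} deals with the times when $l=j$. Section~\ref{final} completes the proof and gives the example with $H>1$. Appendix~\ref{scales} proves a lemma on Brownian paths.

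\section{The Model}\label{model}
Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $\{\cF_t\}$. As in \cite{Ch}, an investment plan $\nu$ is non-decreasing, left-continuous and adapted, with $\nu(0)=0$; we also require $E\{\nu(T)\}<\infty$. Capacity evolves by
\[
dC(t)=C(t)[-\mu_C(t)\,dt+\sigma_C^\top dW(t)]+f_C(t)\,d\nu(t),\qquad C(0)=y>0,
\]
and the firm maximizes
\[
\cJ_y(\nu)=E\Big\{\int_0^T\! e^{-\int_0^t\mu_F}\tilde R(C(t),w(t),r(t))\,dt+e^{-\int_0^T\mu_F}G(C(T))-\int_{[0,T)}\!e^{-\int_0^t\mu_F}d\nu(t)\Big\}.
\]
Here $\tilde R$ is the reduced production function and $G$ is the scrap value. Both are non-decreasing in $C$, and $\cJ_y(0)$ is finite. The functions $\mu_C,\mu_F$ and $f_C>0$ are smooth and deterministic, and $\sigma_C$ is a constant vector, possibly zero. Write $C=C^oX$, where $C^o$ is the uncontrolled capacity started from $1$. Then $X(0)=y$ and $dX=(f_C/C^o)\,d\nu$.

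\medskip\noindent{\bf Assumption-[U]} The processes $w(t)$, $r(t)$, $C^o(t)$ are deterministic functions of $(t,U(t))$, where
\[
U(t)=m(t)+\int_0^tk(t-a)\,dW(a),\qquad k(a)=\mathrm{diag}\big(a^{H_1-1/2},\dots,a^{H_n-1/2}\big)\,\Sigma .
\]
Here $0<H:=H_1\le\dots\le H_n$, the matrix $\Sigma$ satisfies $\Sigma e_1=e_1$, and $m\in C[0,T]\cap C^1(0,T]$ is deterministic with $\sup_a a^{1-H/2}|m'(a)|<\infty$.

\medskip
The condition on $\Sigma$ gives the roughest factor a source of noise of its own. Any nonsingular correlation takes this form after a rotation of $W$ and a rescaling of $U_1$.

Set $\bar\mu=\mu_C+\mu_F$ and $\pi(t)=e^{-\int_0^t\bar\mu}/f_C(t)$. Pass to the equivalent measure with density $C^o(T)e^{\int_0^T\mu_C}$. This only changes $m$ within the class above, and from now on $P$, $E$, $W$ refer to the new measure. Integration by parts gives
\begin{equation}\label{cost}
\cJ_y(0)-\cJ_y(\nu)=E\Big\{\int_0^T\!\!\int_y^{X(t)}\!F(t,U(t),x)\,dx\,dt+\int_y^{X(T)}\!g(U(T),x)\,dx\Big\},
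\end{equation}
where
\[
F=-\pi'(t)-e^{-\int_0^t\bar\mu}\tilde R_C(xC^o,w,r),\qquad g=\pi(T)-e^{-\int_0^T\bar\mu}G'(xC^o).
\]
So $F(t,u,x)$ is user cost minus marginal profit, and $g(u,x)$ is the resale loss on the marginal unit.

\medskip\noindent{\bf Assumption-[F]}
\begin{itemize}
\item[(i)] $F$ and $g$ are $C^2$, and $g_x\ge0\ge g_{u_1}$. For $x$ in any compact subset of $(0,\infty)$ there is $c$ such that $F$, $g$ and their derivatives up to order two are bounded by $e^{c(1+|u|)}$, while $F_x$, $-F_{u_1}$ and $g$ are at least $e^{-c(1+|u|)}$.
\item[(ii)] $F(t,u,0+)=-\infty$ and $F(t,u,\infty)>0$. Hence $F(t,U(t),j(t))=0$ defines a continuous process $j$, the myopic capacity.
\item[(iii)] $E\{\max_{[0,T]}j+\int_0^T\int_y^\infty F^-(t,U(t),x)\,dx\,dt\}<\infty$.
\end{itemize}

\begin{remark}\label{example}\rm
For Cobb--Douglas production with freely chosen labour and operating capital, $\tilde R_C$ is a product of negative powers of $C$, $w$ and $r$. Let those among $-\log w$, $-\log r$, $-\log C^o$ which are random be positive multiples of the components of $U$. The component attached to $C^o$ has index $1/2$. If $\pi'<0$ and $G(C)=g_0(1-e^{-C})$ with $0\le g_0f_C(T)<1$, then Assumption-[F] holds. A fractional Brownian motion whose past before time zero is known is also covered: in the representation of \cite{MVN}, the contribution of that past is almost surely an admissible $m$.
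\end{remark}

The value of postponing the purchase of the unit of capacity labelled $x$ is
\[
Y^x(t)=\operatorname*{ess\,sup}_{t\le\vt\le T}E\Big\{\int_t^\vt F(a,U(a),x)\,da+g(U(T),x)\ind_{\{\vt=T\}}\Big|\,\cF_t\Big\},\qquad t<T,
\]
and the base capacity, measured in the units of $X$, is $l(t)=\sup\{x>0:Y^x(t)=0\}$. We use the versions constructed in Section~\ref{state}.

\begin{theorem}\label{main}
Let Assumptions {\rm[U]} and {\rm[F]} hold with $H<1$. There are $\chi=\chi(n,H)>0$ and an adapted $\R^n$-valued process $\sigma$ such that the following holds almost surely.
\begin{itemize}
\item[\rm(i)] $l$ is continuous on $[0,T)$ and $0<l\le j$. The unique optimal plan $\hat\nu$ is given by $\hat X(t)=y\vee\sup_{a<t}l(a)$. In particular it is continuous on $(0,T]$.
\item[\rm(ii)] Let $\cO=\{t\in(0,T):l(t)<j(t)\}$. Then $(0,T)\setminus\cO$ is null both for Lebesgue measure and for $d\hat\nu$.
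\item[\rm(iii)] On each compact interval in $\cO$, the process $\sigma$ is $\chi$-H\"older continuous and does not vanish, and {\rm(\ref{intro})} holds uniformly.
\item[\rm(iv)] On $(0,T)$ the measure $d\hat\nu$ is carried by a set of $\sigma$-finite $\frac12$-dimensional Hausdorff measure, and it gives no mass to any set of dimension less than $\frac12$. For $d\hat\nu$-almost every $t\in(0,T)$, as $v\downarrow0$,
\begin{equation}\label{tangent}
\hat X(t+v)-\hat X(t)=\max_{0\le a\le v}\sigma(t)\cdot\big(W(t+a)-W(t)\big)+O(v^{1/2+\chi}).
\end{equation}
\end{itemize}
\end{theorem}

\section{The base capacity as a function of the forecast curve}\label{state}
From now on $H<1$, except in Proposition~\ref{smooth}. Set $\gamma=H/2$ and $\beta=(1-H)/2$. The letter $c$ denotes positive constants that may change from line to line.

A {\em step} is a pair $(v,\omega)$, where $\omega:[0,v]\to\R^n$ starts at $0$ and has finite $\beta$-H\"older seminorm $[\omega]$. It is a {\em $\delta$-step} if $v\le\delta^2$ and $[\omega]\le\delta^H$. In that case $|\omega(v)|\le\delta$. Conversely each $|z|\le\delta$ is the endpoint of the {\em linear} $\delta$-step $\omega(a)=az/\delta^2$, $v=\delta^2$. We shall use two facts about Brownian motion. The law of $\rho^{-\gamma}[W|_{[0,\rho]}]$ does not depend on $\rho$ and has Gaussian tails. And, by H\"older continuity, almost surely for each $\ve>0$,
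\begin{equation}\label{BMstep}
\mbox{all increments of $W$ over $[t,t+v]\subset[0,T]$ with $v$ small are $v^{1/2-\ve}$-steps.}
\end{equation}

For $v\le a\le T$ define $\int_0^vk(a-b)\,d\omega(b)$ by parts, as
\[
I^\omega(v,a)=k(a)\omega(v)+\int_0^vk'(a-b)(\omega(b)-\omega(v))\,db .
\]
Put $b_\rho(a)=\rho^{1/2}(\rho+a)^{H-1/2}$. We have $|k^{(i)}(a)|\le ca^{H-1/2-i}$ and $H-\frac12+\beta=\gamma$. So, if $v\le\rho$ and $[\omega]\le A\rho^\gamma$, treating $a\le2\rho$ and $a>2\rho$ separately gives
\begin{equation}\label{I}
|I^\omega(v,a)|\le cA\,b_\rho(a),\qquad |I^\omega(v,a)-k(a)\omega(v)|\le cA\,\rho(\rho+a)^{H-1}.
\end{equation}
In the same way $|I^\omega(v,a)|\le c[\omega]$ and $|\partial_aI^\omega(v,a)|\le c[\omega](a-v)^{\gamma-1}$.

A {\em state} is a pair $S=(t,\theta)$, where $\lambda:=T-t>0$ and $\theta:[0,\lambda]\to\R^n$ is continuous with $\|\theta\|:=\sup|\theta|+\sup a^{1-\gamma}|\theta'(a)|<\infty$. Its size is $|S|=e^{\|\theta\|}+1/\lambda$. A step with $v<\lambda$ leads to the state
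\[
S^\omega_v=(t+v,\theta^\omega_v),\qquad \theta^\omega_v(a)=\theta(v+a)+I^\omega(v,v+a),\qquad \|\theta^\omega_v\|\le\|\theta\|+c[\omega].
\]
Two successive steps act as their concatenation. The state of the economy at time $t$ is $S_t=(t,\theta_t):=(0,m)^W_t$, and $\theta_t(a)=E\{U(t+a)|\cF_t\}$.

To compare different states we rescale the remaining time to $[0,1]$. A {\em rule} is a stopping time $\tau\le1$. With $Z(s)=\int_0^sk(s-a)\,dW(a)$ and $\lambda^{\bf H}=\mathrm{diag}(\lambda^{H_i})$, set
\[
J(S,x,\tau)=E\Big\{\lambda\int_0^\tau F\big(t+\lambda s,\theta(\lambda s)+\lambda^{\bf H}Z(s),x\big)\,ds+g\big(\theta(\lambda)+\lambda^{\bf H}Z(1),x\big)\ind_{\{\tau=1\}}\Big\},
\]
\[
V(S,x)=\sup_\tau J(S,x,\tau)\ge0,\qquad l(S)=\sup\{x>0:V(S,x)=0\},\qquad h(S,x)=-F(t,\theta(0),x).
\]
By independence of increments and Brownian scaling, $Y^x(t)=V(S_t,x)$ and $l(t)=l(S_t)$.

Near the boundary the relevant rules have a very small mean, so errors must be measured relative to that mean (compare \cite{DS}, Lemma 3.5). Write $\av{b}=E\int_0^\tau b(s)\,ds$.

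\begin{lemma}\label{rule}
For each $c_0>0$ there is $c$ such that, for every rule $\tau$ and every integrable $b\ge0$ with $b(2s)\le2b(s)$,
\[
c^{-1}\av{b}\le E\int_0^\tau b(s)\,e^{\pm c_0|Z(s)|/s^H}ds\le c\av{b},\qquad E\{e^{c_0|Z(1)|}\ind_{\{\tau=1\}}\}\le c\,E\tau^2 .
\]
\end{lemma}
\begin{proof}
Write $Z(s)/s^H=\sum_{i\ge0}\xi_i$, where $\xi_i$ comes from the noise on $[2^{-i-1}s,2^{-i}s]$. The $\xi_i$ are independent centred Gaussian vectors with $E|\xi_i|^2\le c2^{-i}$. Split according to the largest $i$, if any, with $|\xi_i|>2^{-i/4}$. Since $\xi_0,\dots,\xi_i$ are independent of $\{\tau>2^{-i-1}s\}$, the Cauchy--Schwarz inequality gives
\[
E\{e^{c_0|Z(s)|/s^H}\ind_{\{\tau\ge s\}}\}\le cP(\tau\ge s)+c\sum_{i\ge0}e^{-2^{i/2}/c}\,P(\tau>2^{-i-1}s).
\]
Multiply by $b(s)\le2^{i+1}b(2^{-i-1}s)$ and integrate. This is the upper bound, and the lower bound follows from it by Cauchy--Schwarz. For the last claim take $s=1$ and use Markov's inequality.
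\end{proof}

Let $x$ range over a compact subset of $(0,\infty)$. Until further notice, $\lesssim$ and $\asymp$ hide factors $c|S|^c$. Define $p(S,x,\tau)=\partial_xJ$ and the vector
\[
q(S,x,\tau)=-E\Big\{\lambda\int_0^\tau k(\lambda s)^\top\nabla_uF\,ds+k(\lambda)^\top\nabla_ug\,\ind_{\{\tau=1\}}\Big\},
\]
with the same arguments as in $J$. Since $k(a)e_1=a^{H-1/2}e_1$, Assumption-[F] and Lemma~\ref{rule} give
\begin{equation}\label{pq}
|J|+|\partial_x^2J|\lesssim E\tau\asymp p,\qquad q\cdot e_1\asymp|q|\asymp E\tau^{H+1/2}.
\end{equation}

In rescaled time, a step changes the forecast curve by
\[
\Delta(s)=\theta(a_s)-\theta(\lambda s)+I^\omega(v,a_s),\qquad a_s=\lambda s+v(1-s).
\]
Let $J^\Delta$ denote $J(S,x,\tau)$ with $\theta(\lambda s)$ replaced by $\theta(\lambda s)+\Delta(s)$.

\begin{lemma}\label{pert}
Let $v\le\rho\le1\wedge\frac\lambda2$ and $[\omega]\le A\rho^\gamma$ with $A\ge1$, and put $S'=S^\omega_v$. For every rule $\tau$,
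\begin{align}
|J(S',x,\tau)-J^\Delta|&\lesssim e^{c[\omega]}\rho\,E\tau,\label{Pa}\\
|J(S',x,\tau)-J(S,x,\tau)|&\lesssim e^{cA}\rho^\gamma E\tau,\label{Pb}\\
|J(S',x,\tau)-J(S,x,\tau)+q(S,x,\tau)\cdot\omega(v)|&\lesssim e^{cA}\rho\,E\tau^\gamma .\label{Pc}
\end{align}
\end{lemma}
\begin{proof}
We have $|\Delta|\le2\|\theta\|+c[\omega]$. Passing from $J^\Delta$ to $J(S',x,\tau)$ changes the time argument and the factors $\lambda$, $\lambda^{\bf H}$ by $O(\rho)$. So (\ref{Pa}) follows from Lemma~\ref{rule}. Next, $|\theta(a_s)-\theta(\lambda s)|\lesssim\rho^\gamma\wedge\rho s^{\gamma-1}$ and $\rho+a_s\asymp\rho+s$. By (\ref{I}), $|\Delta|\lesssim A\rho^\gamma$, which gives (\ref{Pb}). Moreover
\[
|(k(a_s)-k(\lambda s))\omega(v)|\lesssim A\rho^{1/2}\int_{\lambda s}^{\lambda s+\rho}a^{H-3/2}da\lesssim A\rho s^{H-1}.
\]
Together with (\ref{I}) this yields
\[
|\Delta(s)-k(\lambda s)\omega(v)|+|\Delta(s)|^2\lesssim A^2\rho\,s^{\gamma-1}.
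\]
Now (\ref{Pc}) follows from Taylor's formula and Lemma~\ref{rule} with $b(s)=s^{\gamma-1}$.
\end{proof}

By (\ref{Pb}) and (\ref{BMstep}), the process $Y(v)=V(S^W_v,x)$ is continuous on $[0,\lambda)$. The reward process of our stopping problem is dominated in $L^2$, and it is continuous except for an upward jump at the horizon. Hence the general theory of optimal stopping applies (cf.\ \cite{ElK}). The dynamic programming principle holds, and $Y(v)-\int_0^vh(S^W_a,x)\,da$ is a supermartingale. It is a martingale up to
\[
\vt^x=\inf\{v<\lambda:Y(v)=0\}\wedge\lambda ,
\]
which is an optimal stopping time and is non-decreasing in $x$. Let $\tau^x$ be the corresponding rule, so that $E\vt^x=\lambda E\tau^x$. Write $\hat p(S,x)$ and $\hat q(S,x)$ for $p$ and $q$ at $\tau^x$. The function $V(S,\cdot)$ is non-decreasing and locally Lipschitz, and $\partial_xV=\hat p$ wherever the derivative exists.

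\begin{proposition}\label{cont}
For every state, $0<l(S)<\infty$ and $h(S,l(S))\ge0$. A small $\delta$-step changes each of $V$, $h$ and $l$ by $O(\delta^H)$. Theorem~{\rm\ref{main}(i)} holds.
\end{proposition}
\begin{proof}
If $h(S,x)<0$, a small constant rule has $J>0$. So $l(S)<\infty$ and $h(S,l(S))\ge0$. By Lemma~\ref{rule}, $E\int_0^\tau\ind_{\{|Z|\le c\}}ds\ge\frac12E\tau$ for a large $c$. As $x\downarrow0$, $F$ decreases to $-\infty$ locally uniformly. Hence $J(S,x,\tau)\le0$ for all $\tau$ when $x$ is small, and $l(S)>0$.

The bound for $h$ follows from $|\Delta(0)|\lesssim\delta^H$, and the bound for $V$ from (\ref{Pb}). Since $p\asymp E\tau$, the error in (\ref{Pb}) is offset, for all rules at once, by moving $x$ by $O(\delta^H)$. This is the bound for $l$. By (\ref{BMstep}), $l(t)$ is continuous.

For any plan let $\vt_x=\inf\{t:X(t)>x\}\wedge T$. By Fubini's theorem, (\ref{cost}) equals
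\[
\int_y^\infty E\Big\{\int_{\vt_x}^TF\,dt+g\ind_{\{\vt_x<T\}}\Big\}dx .
\]
The integrand is minimized by $\vt_x=\vt^x=\inf\{t:l(t)\ge x\}\wedge T$, and $\hat X$ achieves this for almost every $x$. It is admissible since $l\le j$. Uniqueness follows from strict convexity.
\end{proof}

\section{Reduction to the classical obstacle problem}\label{flat}
Estimate (\ref{Pc}) suggests attaching to $(S,x)$ the nonnegative convex function
\[
\Psi(z)=\sup_\tau\big[J(S,x,\tau)-q(S,x,\tau)\cdot z\big],\qquad z\in\R^n .
\]
Note that $\Psi(0)=V(S,x)$, and that $-\hat q(S,x)$ is a subgradient of $\Psi$ at $0$.

\begin{lemma}\label{Psi}
For every rule, $|q|^2\lesssim2V-J$. Consequently $\Psi(z)\lesssim V+|z|^2$. If $V(S,x)\le\rho$, then for every step as in Lemma~{\rm\ref{pert}},
\begin{equation}\label{red}
|V(S^\omega_v,x)-\Psi(\omega(v))|\lesssim e^{cA}\rho^{1+\gamma/3}.
\end{equation}
\end{lemma}
\begin{proof}
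Take $\rho>2V-J$, so that $V\le\rho$ and $J\ge-\rho$. We must show $|q|\lesssim\sqrt\rho$, and we may assume $\rho\le1\wedge\frac\lambda2$. Wait for a time $\rho$, and then use the better of $\tau$ and immediate stopping. By (\ref{Pc}),
\[
\rho\ge V\ge EV(S^W_\rho,x)-O(\rho)\ge E(-q\cdot W(\rho))^+-O(\rho)=|q|\sqrt{\rho/2\pi}-O(\rho).
\]
This proves the first claim. The second follows by maximizing over $|q|$.

The suprema defining the two terms of (\ref{red}) may be restricted to rules for which at least one of the two payoffs is nonnegative. By (\ref{Pc}) such rules satisfy $-J\lesssim e^{cA}\rho+A\sqrt\rho\,|q|$. The first claim then gives $|q|\lesssim e^{cA}\sqrt\rho$. By (\ref{pq}) and Jensen's inequality, $E\tau^\gamma\lesssim e^{cA}\rho^{\gamma/(2H+1)}$. Insert this into (\ref{Pc}).
\end{proof}

Let $\cG_N$ be the set of pairs $(S,x)$ with $|S|\le N$, $1/N\le x\le N$ and $h(S,x)\ge1/N$. On it define
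\[
D(S,x)=\sqrt{V(S,x)/h(S,x)},
\]
which is non-decreasing in $x$. Until the end of Section~\ref{expansion}, constants and the word ``small'' depend only on $N$ and on the data.

We recall two facts about nonnegative solutions of $\frac12\Delta\phi=h\ind_{\{\phi>0\}}$, where $\Delta$ is now the Laplacian and $h>0$ is constant (cf.\ \cite{Ca}, \cite{PSU}). The first is nondegeneracy: if $\phi(z)>0$, then $\sup_{B(z,a)}\phi\ge ha^2/n$. The second is Caffarelli's regularity theorem, combined with the higher regularity of \cite{KN} and read as a Taylor expansion at a free boundary point.

\begin{theorem}[\cite{Ca}, \cite{KN}]\label{Caff}
Given $n$, $M$ and $c_1\in(0,1)$, there are $\varrho_0\in(0,1)$ and $M'$ with the following property. Suppose that $0\le\phi\le M$ solves $\frac12\Delta\phi=\ind_{\{\phi>0\}}$ in $B_1$, that $0\in\partial\{\phi>0\}$, and that $\{\phi=0\}\cap B_{\varrho_0}$ contains a ball of radius $c_1\varrho_0$. Then $|\phi(z)-((e\cdot z)^+)^2|\le M'|z|^3$ in $B_1$ for some unit vector $e$.
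\end{theorem}

The next result says that $D$ is, almost exactly, the distance that $W$ must travel in order to trigger investment. Set $\gamma_1=\gamma/(2n+2)$ and $\alpha=\gamma_1/8$.

\begin{proposition}\label{flatness}
Let $(S,x)\in\cG_N$, let $\delta$ be small, and suppose that $D=D(S,x)\in[\delta^{1+\alpha},\delta]$. There is a unit vector $e$ such that, for every $\delta$-step,
\begin{equation}\label{flateq}
\big|D(S^\omega_v,x)-(D-e\cdot\omega(v))^+\big|\le\delta^{1+\alpha}.
\end{equation}
Moreover, if $(S,x)\in\cG_N$ and $V(S,x)>0$ is small, then
\begin{equation}\label{grad}
|\hat q|^2=4hV\big(1+O(V^{\alpha/4})\big).
\end{equation}
\end{proposition}
\begin{proof}
Define a larger radius $\varrho$ by $\delta=\varrho^{1+\gamma_1/3}$. Put $\rho=\varrho^2\log^2\varrho$ and $\ve=\varrho^{2+\gamma_1}=\delta^3/\varrho$, so that $\sqrt\ve=o(\delta^{1+\alpha})$. Let $h=h(S,x)$, and let $\phi\ge0$ solve $\frac12\Delta\phi=h\ind_{\{\phi>0\}}$ in $B_\varrho$ with $\phi=\Psi$ on $\partial B_\varrho$. Then $\phi\lesssim\varrho^2$. This $\phi$ is the value of stopping a Brownian motion which pays $h$ per unit time and collects $\Psi$ if it reaches $\partial B_\varrho$.

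{\em Step 1: $\Psi$ is close to $\phi$.} Let $\zeta$ be the exit time of $W$ from $B_\varrho$, and put $\zeta_1=\zeta\wedge\varrho^2$, $\zeta_2=\zeta\wedge\rho$. By dynamic programming, $Y(\zeta_1)$ and $\phi(W(\zeta_1))$ are the values of two stopping problems with horizon $\zeta_2$. Comparing their rewards,
\[
E|Y(\zeta_1)-\phi(W(\zeta_1))|\le E\int_0^\rho|h(S^W_a,x)-h|\,da+E|Y(\zeta_2)-\phi(W(\zeta_2))|.
\]
The integral is $O(\rho^{1+\gamma})$. The probability $P(\zeta>\rho)$ decays faster than any power of $\varrho$. So (\ref{red}), used at $\zeta_1$ and at $\zeta_2$, gives
\[
E|(\Psi-\phi)(W(\zeta_1))|\lesssim\rho^{1+\gamma/3}\lesssim\varrho^{2+\gamma/2}.
\]
On $B_{\varrho/2}$ the law of $W(\zeta_1)$ has density at least $\varrho^{-n}/c$. Both functions are $O(\varrho)$-Lipschitz there, $\Psi$ by convexity and $\phi$ by interior estimates. Interpolation gives
\begin{equation}\label{close}
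|\Psi-\phi|\lesssim\ve\quad\mbox{on }B_{\varrho/2}.
\end{equation}

{\em Step 2: $\phi$ is close to a half-space solution.} By (\ref{pq}) there is $c_2\in(0,\frac12)$ such that $\Psi\le\Psi(z)$ on $B(z+ae_1,c_2a)$ for all $z$ and all $a>0$. Let $|z|\le\varrho/8$ and $a\le\varrho/4$. By (\ref{close}) and nondegeneracy,
\begin{equation}\label{zero}
\phi=0\ \mbox{ on }B(z+ae_1,c_2a/2)\quad\mbox{as soon as}\quad a^2\ge c\,(\Psi(z)+\ve).
\end{equation}
With $z=0$ this gives a zero of $\phi$ at distance $O(\delta)$ from the origin. Also $\phi(0)>0$, because $D\ge\delta^{1+\alpha}$. So there is $z_0\in\partial\{\phi>0\}$ with $|z_0|\lesssim\delta$, and $\Psi(z_0)\lesssim\ve$. Apply (\ref{zero}) with $z=z_0$ and $a=\varrho_0\varrho/8$. It shows that Theorem~\ref{Caff}, with $c_1=c_2/4$, applies to $\phi/h$ rescaled from $B(z_0,\varrho/4)$. Hence there are a unit vector $e$ and a number $d$ with
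\[
\Psi(z)=h\,((d-e\cdot z)^+)^2+O(\ve),\qquad|z|\le\delta .
\]
Taking square roots at $z=0$ gives $d>0$ and $d=D+O(\sqrt\ve)$. Therefore
\begin{equation}\label{sqrt}
\sqrt{\Psi(z)/h}=(D-e\cdot z)^++O(\sqrt\ve),\qquad|z|\le\delta .
\end{equation}

{\em Step 3.} For a $\delta$-step, (\ref{red}) with $\rho=c\delta^2$ gives $V(S^\omega_v,x)=\Psi(\omega(v))+O(\ve)$, and $h$ changes by $O(\delta^H)$. This proves (\ref{flateq}). For (\ref{grad}) take $\delta=D$. Since $\Psi(z)\ge hD^2-\hat q\cdot z$, (\ref{sqrt}) yields
\[
(2hDe-\hat q)\cdot z\le h|z|^2+O(D^{2+\alpha}),\qquad |z|\le D .
\]
The choice $|z|=D^{1+\alpha/2}$ gives $|\hat q-2hDe|\lesssim D^{1+\alpha/2}$.
\end{proof}

\section{The Brownian expansion of the base capacity}\label{expansion}
We now convert the distance $D$ into units of capacity. The first step is a Hopf lemma.

\begin{lemma}\label{hopf}
There is a small $\delta_0$ with the following property. Let $\zeta=\delta_0^2\wedge\inf\{v:[W|_{[0,v]}]\ge\delta_0^H\}$. If $(S,x)\in\cG_N$, then $(S^W_v,x)\in\cG_{2N}$ for $v\le\zeta$, and
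\[
E\tau^x\asymp D(S,x),\qquad P(\vt^x>\zeta)\lesssim D(S,x).
\]
\end{lemma}
\begin{proof}
The first claim follows from Proposition~\ref{cont}. Since $V\lesssim E\tau^x\le1$, we may assume that $V>0$ is small. Put $\vt=\vt^x\wedge\zeta$. Before $\vt$ we have $0<Y\le V+O(\delta_0^H)$ and, by martingale representation, $dY=h\,dv+\Gamma\cdot dW$. Here and below $h$ and $\hat q$ are evaluated at $(S^W_v,x)$.

We claim that $\Gamma=-\hat q$. Let $\xi=\rho^{-1/2}(W(v+\rho)-W(v))$. For almost every $v$, on $\{v<\vt\}$, the quantity $\rho^{-1/2}(Y(v+\rho)-Y(v))-\Gamma(v)\cdot\xi$ tends to zero in probability as $\rho\downarrow0$. By (\ref{Pc}), applied to the optimal rule of $S^W_v$, the negative part of $\rho^{-1/2}(Y(v+\rho)-Y(v))+\hat q\cdot\xi$ does so too. Since $\xi$ is standard normal and independent of $\cF_v$, the claim follows.

Let $\ve=\alpha/8$ and $\varphi_\pm(Y)=Y^{1/2}\pm Y^{1/2+\ve}$. By It\^o's formula and (\ref{grad}), the drift of $\varphi_\pm(Y)$ is
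\[
\pm\,\ve(1+2\ve)\,hY^{\ve-1/2}+O(Y^{2\ve-1/2}).
\]
If $V$ and $\delta_0$ are small, this is nonnegative for $\varphi_+$ and at most $-1$ for $\varphi_-$. Localize away from $Y=0$, and note that $Y(\vt)=0$ on $\{\vt^x\le\zeta\}$. Optional stopping gives
\begin{equation}\label{barrier}
E\vt\le\sqrt V\le2P(\vt^x>\zeta).
\end{equation}

It remains to show that $P(\vt^x>\zeta)\lesssim E\vt$. Let $B_i$ be the event that the $\beta$-H\"older seminorm of $W$ on $[2^{-i-1},2^{-i}]$ exceeds $2^{-i\gamma/2}$. It is independent of $\cF_{2^{-i-1}}$, and $P(B_i)\le c\exp(-2^{i\gamma}/c)$. Fix $i_0$ with $2^{-i_0}<\delta_0^2$ and $\sum_{i\ge i_0}2^{-i\gamma/2}<\delta_0^H$. If $\zeta\le2^{-i_0}$, then $B_i$ occurs for some $i\ge i_0$ with $2^{-i-1}<\zeta$. Thus
\[
P(\vt^x>\zeta)\le P(\vt>2^{-i_0})+\sum_{i\ge i_0}P(\vt>2^{-i-1})P(B_i)\lesssim E\vt .
\]
So the three terms in (\ref{barrier}) are comparable. Finally $E\vt\le E\vt^x\le E\vt+TP(\vt^x>\zeta)$.
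\end{proof}

Call $S$ {\em $N$-regular} if $(S,l(S))\in\cG_N$. For such a state, Lemma~\ref{hopf} gives $\partial_xV=\hat p\asymp\sqrt V$ almost everywhere on a small interval to the right of $l(S)$, where $V>0$. Integrating,
\begin{equation}\label{lin}
D(S,x)\asymp x-l(S)\qquad\mbox{for small }x-l(S)\ge0 .
\end{equation}

\begin{lemma}\label{osc}
For $(S,x)\in\cG_N$ and small $\ve>0$, $\ |\hat p(S,x+\ve)-\hat p(S,x)|\lesssim\ve+D(S,x)^{5/6}\ve^{1/3}$.
\end{lemma}
\begin{proof}
On $\{\vt^x<\lambda\}$ let $\tilde S=S^W_{\vt^x}$, and let $\tilde\tau$ be the optimal rule for $(\tilde S,x+\ve)$. Since $\vt^{x+\ve}\ge\vt^x$, the strong Markov property of $W$ and (\ref{pq}) give
\[
\hat p(S,x+\ve)-\hat p(S,x)=E\{\hat p(\tilde S,x+\ve)\ind_{\{\vt^x<\lambda\}}\}+O(\ve).
\]
As $V(\tilde S,x)=0$, we have $V(\tilde S,x+\ve)\le c|\tilde S|^c\ve\,E\tilde\tau$, the mean being taken with $\tilde S$ fixed. If $\vt^x\le\zeta$, Lemma~\ref{hopf} applies at $(\tilde S,x+\ve)$ and gives $E\tilde\tau\lesssim\ve$, hence $\hat p(\tilde S,x+\ve)\lesssim\ve$. In every case Lemma~\ref{Psi} gives
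\[
E\tilde\tau\le(E\tilde\tau^{H+1/2})^{2/3}\le c|\tilde S|^c\ve^{1/3},
\]
and a bound of the same form for $\hat p(\tilde S,x+\ve)$.

The size $|\tilde S|$ has bounded moments of all orders. Indeed $\|\tilde\theta\|\le\|\theta\|+c[W|_{[0,\lambda]}]$, and the inequality $J(\tilde S,x,1)\le0$ together with the lower bound on $g$ forces $1/\tilde\lambda\le ce^{c\|\tilde\theta\|}$. By H\"older's inequality the event $\{\vt^x>\zeta\}$ contributes $O(\ve^{1/3}P(\vt^x>\zeta)^{5/6})$. Lemma~\ref{hopf} concludes the proof.
\end{proof}

\begin{theorem}\label{exp}
Let $\kappa=\alpha/3$. To every $N$-regular state there corresponds a vector $\sigma(S)$, with $|\sigma(S)|\asymp1$, such that for small $\eta$ and every $\eta$-step
\begin{equation}\label{expeq}
l(S^\omega_v)-l(S)=\sigma(S)\cdot\omega(v)+O(\eta^{1+\kappa}),\qquad|\sigma(S^\omega_v)-\sigma(S)|\lesssim\eta^\kappa .
\end{equation}
\end{theorem}
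\begin{proof}
Write $l=l(S)$. For small $\ve$ put $\delta=\ve^{1-\kappa}$, so that $\delta^{1+\alpha}=o(\ve^{1+\kappa})$. By (\ref{lin}), Proposition~\ref{flatness} applies with this $\delta$ to every $x\in{\cal I}_\ve:=[l+\ve^{1+\kappa},l+\ve]$. It gives a unit vector $e(x)$. Let $e_\ve=e(l+\ve)$.

{\em Step 1: the direction hardly depends on $x$.} Let $S'$ be reached by the linear $\delta$-step with endpoint $z=\delta(e_\ve-e(x))/|e_\ve-e(x)|$. Then $e_\ve\cdot z=-e(x)\cdot z=\frac\delta2|e_\ve-e(x)|$. Since $D(S',x)\le D(S',l+\ve)$, (\ref{flateq}) gives
\begin{equation}\label{dir}
|e(x)-e_\ve|\lesssim\ve/\delta=\ve^\kappa,\qquad x\in{\cal I}_\ve .
\end{equation}

{\em Step 2: $D$ is almost linear in $x$.} Now let $S'$ be reached by the linear $\delta$-step with endpoint $-\delta e_\ve$. This moves the state away from the boundary. By (\ref{dir}), $e(x)\cdot e_\ve=1-O(\ve^{2\kappa})$, so
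\begin{equation}\label{push}
D(S',x)=D(S,x)+\delta+O(\ve^{1+\kappa}),\qquad x\in{\cal I}_\ve .
\end{equation}
At $S'$ we have $\partial_xD=\hat p/(2hD)+O(\delta)$ almost everywhere, with $D=\delta(1+O(\ve^\kappa))$ and $\hat p\lesssim\delta$. By Lemma~\ref{osc} the oscillation of $\hat p(S',\cdot)$ on ${\cal I}_\ve$ is $O(\ve+\delta^{5/6}\ve^{1/3})=O(\delta\ve^\kappa)$. So $\partial_xD(S',\cdot)$ is bounded and has oscillation $O(\ve^\kappa)$ there. By (\ref{push}) and (\ref{lin}) there is a number $d_\ve$ with $D(S,x)=d_\ve(x-l)+O(\ve^{1+\kappa})$ on $[l,l+\ve]$. Then $|d_\ve-d_{\ve'}|\lesssim\ve^\kappa$ for $\ve/2\le\ve'\le\ve$. Hence $d_\ve$ converges to a limit $d(S)\asymp1$, and
\begin{equation}\label{fit}
D(S,x)=d(S)(x-l)+O((x-l)^{1+\kappa})\qquad\mbox{for small }x-l\ge0 .
\end{equation}

{\em Step 3: the expansion.} Let $S'=S^\omega_v$ for an $\eta$-step. It is $2N$-regular by Proposition~\ref{cont}. Take $\ve=4\eta/d(S)$, $x_1=l+\ve/2$ and $x_2=l+\ve$. An $\eta$-step is also a $\delta$-step. So (\ref{flateq}), (\ref{dir}) and (\ref{fit}) give
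\[
D(S',x_i)=d(S)(x_i-l)-e_\ve\cdot\omega(v)+O(\eta^{1+\kappa})>0,\qquad i=1,2 .
\]
By Proposition~\ref{cont} and (\ref{lin}), $0<x_i-l(S')\lesssim\eta$. By (\ref{fit}) at $S'$, the left side is $d(S')(x_i-l(S'))+O(\eta^{1+\kappa})$. Subtracting the two relations gives $d(S')=d(S)+O(\eta^\kappa)$. Either of them then gives
\[
l(S')-l=\sigma_\eta\cdot\omega(v)+O(\eta^{1+\kappa}),\qquad\sigma_\eta:=e_\ve/d(S).
\]
Testing with linear steps shows that $|\sigma_\eta-\sigma_{\eta'}|\lesssim\eta^\kappa$ for $\eta/2\le\eta'\le\eta$. So $\sigma_\eta$ has a limit $\sigma(S)$, of length $1/d(S)$, and the first part of (\ref{expeq}) holds.

Finally, follow the given step by a linear $\eta$-step with endpoint $z$. The concatenation is a $2^{1/H}\eta$-step. The expansions for the three steps give $(\sigma(S')-\sigma(S))\cdot z=O(\eta^{1+\kappa})$ for all $|z|\le\eta$.
\end{proof}

\section{Investment takes place below the myopic capacity}\label{contact}
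Theorem~\ref{exp} requires $h(S,l(S))>0$, that is $l<j$. This holds as soon as the forecast curve is calm at a single small scale.

\begin{lemma}\label{calm}
For each $N$ there is $c_N>0$ with the following property. If $|S|\le N$, $1/N\le l(S)\le N$, and $\sup_{a\le\rho}|\theta(a)-\theta(0)|\le c_N\rho^H$ for some $\rho\le c_N$, then $h(S,l(S))>0$.
\end{lemma}
\begin{proof}
Suppose that $h(S,x)=0$ at $x=l(S)$. In unscaled time, let $\vt=\rho$ if $W_1(\rho/2)<0$, and $\vt=\rho/2$ otherwise. Then $E\int_0^\vt Z(a)\,da=-c_3\rho^{1+H}e_1$ with $c_3>0$. By Taylor's formula,
\[
V(S,x)\ge c_3|F_{u_1}(t,\theta(0),x)|\rho^{1+H}-O\big(\rho\,(\rho+c_N\rho^H+\rho^{2H})\big).
\]
Since $H<1$, this is positive when $c_N$ is small. That contradicts $V(S,l(S))=0$.
\end{proof}

Let $\iota=\frac12\min(H,1-H)$. We measure the roughness of $\theta$ around the scale $\rho$ by
\[
\Lambda_\rho(\theta)=\sup_a\ a^{1-H}|\theta'(a)|\min(a/\rho,\rho/a)^\iota .
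\]
Then $\Lambda_{M\rho}\le M^\iota\Lambda_\rho$ for $M\ge1$. Integrating $\theta'$ gives
\begin{equation}\label{shift}
|\theta(a')-\theta(a)|\le c\,\Lambda_\rho(\theta)\,b_\rho(a),\qquad a\le a'\le a+\rho .
\end{equation}
Call a state {\em temperate} if $\sum_{i\le L}\Lambda_{2^{-i}}(\theta)=O(L)$ as $L\to\infty$. The next lemma is proved in Appendix~\ref{scales}.

\begin{lemma}\label{temp}
Almost surely, $S_t$ is temperate for every $t\in(0,T)$.
\end{lemma}

\begin{proposition}\label{porous}
Let $S$ be temperate and $x=l(S)$. There is $M\ge2$ such that, almost surely, there are pairs $(\rho,\ve)$ of arbitrarily small positive numbers with
\begin{itemize}
\item[\rm(a)] $l(S^W_v)\le x+\ve$ for $v\le\rho$;
\item[\rm(b)] $l(S^W_{M\rho})\ge x+2\ve$;
\item[\rm(c)] $h(S^W_v,l(S^W_v))>0$ for $\rho\le v\le M\rho$.
\end{itemize}
\end{proposition}
\begin{proof}
Constants may depend on $S$, but not on $M$ unless this is indicated. The scale $\rho$ is always small, depending on $M$.

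{\em Step 1: choice of scales.} The response of $l$ to a shock at scale $\rho$ will be measured by
\[
\psi(\rho)=\inf_{E\tau>0}\frac{\av{b_\rho}-J(S,x,\tau)}{E\tau}.
\]
Since $x=l(S)$, we have $J\le0$ and, by (\ref{pq}), $\sup_\tau J/E\tau=0$. Also $b_\rho\le b_{2\rho}\le2b_\rho$. Hence
\[
0<\psi(\rho)\le\max b_\rho\le2\rho^\gamma,\qquad\psi(\rho)\le\psi(2\rho)\le2\psi(\rho).
\]
Let $M$ be a power of $2$. The numbers $\log_M[\psi(M2^{-i})/\psi(2^{-i})]$ lie in $[0,1]$. By telescoping, their averages have lower limit at least $\gamma$. So they are at least $\gamma/2$ on a set of indices of lower density at least $\gamma/2$. As $S$ is temperate, there is a constant $\Lambda$ such that $\{i:\Lambda_{2^{-i}}(\theta)>\Lambda\}$ has upper density less than $\gamma/2$. Thus, for each $M$, there are arbitrarily small $\rho$ with
\begin{equation}\label{good}
\Lambda_\rho(\theta)\le\Lambda,\qquad\psi(M\rho)\ge M^{\gamma/2}\psi(\rho).
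\end{equation}

For such a $\rho$, and a number $\eta\in(0,1]$ to be chosen, consider the event
\[
B_\rho=\big\{W(a)=a\rho^{-1/2}e_1+\tilde\omega(a)\mbox{ on }[0,M\rho],\mbox{ with }[\tilde\omega]\le\eta\rho^\gamma\big\}.
\]
By the support theorem and scaling, its probability is positive and independent of $\rho$. By Fatou's lemma and Blumenthal's law, almost surely infinitely many of these events occur. We show that $B_\rho$ implies (a)--(c). On $B_\rho$, both $[W|_{[0,M\rho]}]$ and $\sup|\Delta|$ are at most $1$ when $\rho$ is small. We shall also use that $\rho E\tau+b_\rho(1)E\tau^2\le c\av{b_\rho}$.

{\em Step 2: proof of {\rm(a)}.} For $v\le\rho$ we have $[W|_{[0,v]}]\le2\rho^\gamma$. So $|\Delta|\le cb_\rho$ by (\ref{I}) and (\ref{shift}). By (\ref{pq}), (\ref{Pa}) and Lemma~\ref{rule},
\[
J(S^W_v,x+\ve,\tau)\ge c^{-1}\ve E\tau-c\big(\av{b_\rho}-J(S,x,\tau)\big).
\]
Take $\ve=c_4\psi(\rho)$ with $c_4$ large. Then the right side is positive for some rule, and (a) holds.

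{\em Step 3: proof of {\rm(b)}.} For $v=M\rho$, the linear part of $W$ contributes $\Delta_1e_1$ to $\Delta$, where
\[
\Delta_1(s)=\rho^{-1/2}\int_0^{M\rho}(a_s-b)^{H-1/2}db\ge c^{-1}\sqrt M\,b_{M\rho}(s).
\]
By (\ref{I}) and (\ref{shift}), $|\Delta-\Delta_1e_1|\le cM^\iota b_{M\rho}$. Use the mean value theorem, the conditions on $F_{u_1}$ and $g_{u_1}$, Lemma~\ref{rule} and (\ref{Pa}). For every rule they give
\[
J(S^W_{M\rho},x+2\ve,\tau)\le J(S,x,\tau)-(c^{-1}\sqrt M-cM^\iota)\av{b_{M\rho}}+c\ve E\tau .
\]
For large $M$ the right side is at most $(cc_4\psi(\rho)-\psi(M\rho))E\tau$. By (\ref{good}) this is nonpositive if $M$ is large enough. Fix such an $M$; then (b) holds.

{\em Step 4: proof of {\rm(c)}.} Let $\rho\le v\le M\rho$ and $a\le\varsigma\rho$, with $\varsigma\le1$. The increment $\theta^W_v(a)-\theta^W_v(0)$ equals
\[
\theta(v+a)-\theta(v)+\frac{(v+a)^{H+1/2}-v^{H+1/2}-a^{H+1/2}}{(H+\frac12)\sqrt\rho}\,e_1+I^{\tilde\omega}(v,v+a)-I^{\tilde\omega}(v,v).
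\]
By (\ref{good}) and (\ref{I}), its norm is at most $c(M)\rho^H(\varsigma+\varsigma^{H+1/2}+\eta)$. The states $S^W_v$ satisfy the first two conditions of Lemma~\ref{calm} with a fixed $N$. Since $H<1$, we can choose $\varsigma$ and then $\eta$ so that the last bound is at most $c_N(\varsigma\rho)^H$. Lemma~\ref{calm} gives (c).
\end{proof}

\section{The optimal investment process}\label{final}
\noindent{\bf Proof of Theorem~\ref{main}:} Point (i) is in Proposition~\ref{cont}.

(ii) Let $\vt^x=\inf\{t:l(t)\ge x\}\wedge T$, and let $\cal B$ be the random set of levels $x$ with $\vt^x\in(0,T)\setminus\cO$. Fix $x$. On $\{0<\vt^x<T\}$ the state at time $\vt^x$ is temperate and has base capacity $x$. By the strong Markov property of $W$, Proposition~\ref{porous} applies from that time on. By (a) and (b), all levels in $(x+\ve,x+2\ve]$ are first reached during $[\vt^x+\rho,\vt^x+M\rho]$. By (c) this interval lies in $\cO$. So almost surely on $\{x\in{\cal B}\}$, the level $x$ is not a density point of $\cal B$. By the theorems of Fubini and Lebesgue, $\cal B$ is almost surely a null set.

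On $(0,T)$ the measure $d\hat X$ is the image of Lebesgue measure on $(\hat X(0+),\hat X(T))$ under $x\mapsto\vt^x$, and it is equivalent to $d\hat\nu$. Hence $d\hat\nu$ does not charge $(0,T)\setminus\cO$. In the same way, (c) at a fixed $t\in(0,T)$ shows that almost surely $t$ is not a density point of $(0,T)\setminus\cO$. So this set is Lebesgue null.

(iii) Put $\sigma(t)=\sigma(S_t)$ on $\cO$, and $\sigma(t)=0$ elsewhere. This process is adapted, since by (\ref{expeq}) it is a limit of difference quotients of $l$ along linear steps. On a compact interval in $\cO$ all the states $S_t$ are $N$-regular for one random $N$. The claim, with $\chi=\kappa/3$, follows from Theorem~\ref{exp} and (\ref{BMstep}).

(iv) By (ii), $d\hat\nu$ is carried on $(0,T)$ by ${\cal T}=\{t\in\cO:l(t)=\hat X(t)\}$. At every point of $\cal T$, (\ref{tangent}) follows from (iii). Also by (iii), $l$ and $\hat X$ are locally H\"older continuous on $\cO$ with every exponent below $\frac12$. So $d\hat\nu$ does not charge subsets of $(0,T)$ of dimension less than $\frac12$.

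The set $\cal T$ is the union of the closed sets
\[
{\cal T}_N=\big\{t\in[\tfrac1N,T-\tfrac1N]:\ l(t)=\hat X(t)\le N,\ \ h(S_t,l(t))\ge\tfrac1N,\ \ [W|_{[0,t]}]\le N\big\}.
\]
On ${\cal T}_N$ the states are $N'$-regular for a deterministic $N'$. For small $\delta$ define the stopping times $t_1=\inf{\cal T}_N$ and $t_{i+1}=\inf({\cal T}_N\cap[t_i+\delta^2,T))$. Suppose $t_i<\infty$. Given $\cF_{t_i}$, with a fixed positive probability the increment of $W$ over $[t_i,t_i+\delta^2]$ is a $\delta$-step whose endpoint $z$ satisfies $\sigma(t_i)\cdot z\ge|\sigma(t_i)|\delta/2$. In that case, by Theorem~\ref{exp}, $\hat X\wedge(N+1)$ increases by at least $\delta/c$ on this interval. So the expected number of finite $t_i$ is $O(1/\delta)$. The intervals $[t_i,t_i+\delta^2]$ cover ${\cal T}_N$. By Fatou's lemma, ${\cal T}_N$ almost surely has finite $\frac12$-dimensional Hausdorff measure.\hfill$\Box$

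\bigskip
Shocks with $H>1$ are differentiable, and for them the conclusion breaks down.

\begin{proposition}\label{smooth}
Let $n=1$, $H>1$, $m=0$, $\mu_C=\sigma_C=0$, $f_C=\mu_F=1$, $G=0$ and $\tilde R_C=C^{-1/2}e^{U}$. With positive probability there is a time interval on which $l=j$ and the optimal investment is $C^1$ with positive derivative.
\end{proposition}
\begin{proof}
Here $F=e^{-t}(1-x^{-1/2}e^u)$, $g=e^{-T}$ and $j=e^{2U}$. The proof of Lemma~\ref{rule} is valid for all $H>0$. Proposition~\ref{cont} uses only upper bounds on the kernel, and these hold with $\frac12$ in place of $H$. So $\hat X$ is still the optimal plan.

Let $t\le T/2$, $x=j(t)$, and suppose that $\theta_t'\ge\Lambda$ on $[0,T-t]$. Then
\[
F(t+a,\theta_t(a)+z,x)\le e^{-t-a}(|z|-\Lambda a).
\]
We have $|Z(s)|\le s\,e^{|Z(s)|/s^H}$. So Lemma~\ref{rule} with $b(s)=s$ gives $J(S_t,x,\tau)\le(c-\Lambda/c)E\tau^2$. Hence $l(t)=j(t)$ if $\Lambda$ is a large constant.

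Since $H>1$, the field $\theta_t'(a)$ is continuous and $U$ is $C^1$. Adding a constant drift $M$ to $W$ adds $M((t+a)^{H-1/2}-a^{H-1/2})$ to $\theta'_t(a)$, and $Mt^{H+1/2}/(H+\frac12)$ to $U(t)$. Take $M$ large. By the Cameron--Martin theorem, with positive probability $\theta_t'\ge\Lambda$ for all $t\in[T/4,T/2]$ and $j(T/2)>y\vee\max_{[0,T/4]}j$. On this event $\hat X=l=j$ and $j'>0$ on a left neighbourhood of $T/2$.
\end{proof}

\begin{remark}\rm
In the Cobb--Douglas model of Remark~\ref{example} the firm does invest after time zero with positive probability. Indeed $F\to-\infty$ as $u_1\to\infty$. So, by the argument which gave $l(S)>0$, a large drift in $W_1$ makes $l(T/2)$ as large as we wish.

Theorem~\ref{main}(iv) is a statement about the measure $d\hat\nu$. We do not claim that $(0,T)\setminus\cO$ is empty, and we do not determine the dimension of the closed support of $d\hat\nu$. The case $H=1$ is not treated.
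\end{remark}

\appendix
\section{Most scales are typical at every time}\label{scales}
\noindent{\bf Proof of Lemma~\ref{temp}:} Let $W$ be defined on $[0,\infty)$ and equal to zero at negative times. For $i\ge0$ put
\[
\Omega_i(t)=2^{i/2}\sup_{0\le b\le2^{-i}}|W(t)-W(t-b)| .
\]
We first show that, almost surely,
\begin{equation}\label{sum}
\sup_{t\le T}\sum_{i\le L}\Omega_i(t)=O(L).
\end{equation}
Fix $t$. Let $\xi_i$ be $2^{i/2}$ times the oscillation of $W$ on $[t-2^{-i},t-2^{-i-1}]$. Then $\sum_{i\le L}\Omega_i(t)\le4(\sum_{i<L}\xi_i+\Omega_L(t))$. The terms on the right are independent and have uniformly Gaussian tails. So for a large constant $c$, $P(\sum_{i\le L}\Omega_i(t)>cL)\le4^{-L}$. By the Borel--Cantelli lemma, for all large $L$ the sum is at most $cL$ at every multiple $t'$ of $2^{-L}$ in $[0,T+1]$. If $t\le t'<t+2^{-L}$ and $1\le i\le L$, then $\Omega_i(t)\le3\Omega_{i-1}(t')$. This proves (\ref{sum}).

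Now let $t\in(0,T)$. We have
\[
\theta_t'(a)=m'(t+a)+k'(t+a)W(t)+\int_0^tk''(a+b)(W(t-b)-W(t))\,db .
\]
The first two terms, and the part of the integral over $b>1$, are bounded in $a$. Put $z=2^{-i}/a$. The part over $2^{-i-1}<b\le2^{-i}$ contributes to $a^{1-H}|\theta_t'(a)|$ at most
\[
c\,\Omega_i(t)\,z^{3/2}(1+z)^{H-5/2}\le c\,\Omega_i(t)\min(z,1/z)^\iota .
\]
Therefore $\Lambda_{2^{-i'}}(\theta_t)\le c(t)+c\sum_i2^{-\iota|i-i'|}\Omega_i(t)$, with a finite random $c(t)$. Summing over $i'\le L$ and using (\ref{sum}) completes the proof.\hfill$\Box$

\end{document}
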